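# Growing Batches and Learning Rates Give Softmax Policy Gradient the Optimal Regret Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient is the textbook gradient method for stochastic bandits, but it has been open whether its regret over $n$ pulls of $k$ arms can approach the minimax rate $\sqrt n$. For general $k$, the best known guarantee is quadratic in the inverse gap, and a diffusion approximation suggests that this cannot be improved. We analyze the unmodified on-policy update, averaged over mini-batches, in four cases: (i) the learning rate is bounded, (ii) at most one of the batch size and the learning rate grows, (iii) both grow, and (iv) both grow in a way that reflects the gap. The worst-case regret is at least $n^{2/3-O(1/k)}$ in Case (i) and at least $n^{14/27-O(1/k)}$ in Case (ii). In Case (iii), a schedule depending only on $k$ and $n$ has regret $n^{1/2+o(1)}$ on every instance and makes $O(\ln n)$ updates. In Case (iv), the dependence on the gap $\Delta$ improves from $\Delta^{-2}$ to $\Delta^{-1-o(1)}$.

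## 1 Introduction

Softmax policy gradient (PG), also called REINFORCE or the gradient bandit algorithm (Williams, 1992; Sutton & Barto, 2018), is stochastic gradient ascent on the expected reward of a softmax policy. It has no explicit exploration, and the $k$-armed bandit is the simplest setting in which to ask what this costs. The benchmark is the minimax regret over $n$ pulls, which has order $\sqrt{kn}$ (Auer et al., 2002; Audibert & Bubeck, 2009).

Convergence of softmax PG on bandits is known with exact gradients (Mei et al., 2020), with stochastic gradients and a small learning rate (Mei et al., 2023), and with any constant learning rate (Mei et al., 2024). Regret is more delicate. For two arms, it is logarithmic when the learning rate is below a threshold proportional to the gap, and it can be polynomial above that threshold (Baudry et al., 2025).

For general $k$, Lattimore (2026b) proved the bound $O(k\ln k\cdot\Delta_{\max}\ln^2 n/\Delta_{\min}^2)$ with a learning rate tuned to the smallest and largest gaps. Lattimore (2026a) showed that the quadratic dependence is necessary for a diffusion approximation with a constant learning rate. These results leave two questions. Does the obstruction hold for the discrete algorithm? Can softmax PG approach the minimax rate without a change to its parameterization, objective, or search direction?

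**Contribution:** We answer both questions affirmatively. Our upper bounds rest on the following inequality for the logits $\theta_t$, where arm 1 is optimal:

$$
\max_{a}\,(\theta_{t,a}-\theta_{t,1})\le 2\varepsilon t\underbrace{\prod_{s<t}(1+2x_s)}_{\text{amplification}}.
$$

Here $\varepsilon$ bounds the sampling error of each update, and $x_s$ is the expected rise of the optimal logit at step $s$. The inequality holds while its right side is at most $1/100$. The table summarizes the results for batch sizes $b_t$ and learning rates $\eta_t$, with $k$ fixed and $C$ an absolute constant.

| Schedule | Worst-case regret |
|---|---|
| **Case (i) (Theorem 3.1; Section 3.1)** $b_t$: arbitrary; $\eta_t$: bounded | $\Omega(n^{2/3-C/k})$ |
| **Case (ii) (Theorem 3.2; Section 3.2)** $b_t$ or $\eta_t$: nonincreasing | $\Omega(n^{14/27-C/k})$ |
| **Case (iii) (Theorem 3.3; Section 3.3)** $b_t$ and $\eta_t$: growing | $n^{1/2+o(1)}$ |
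| **Case (iv) (Theorem 3.4; Section 3.4)** $b_t$ and $\eta_t$: growing; gaps at least $\Delta$ | $O(\Delta^{-1-o(1)}\ln^2 n)$ |

**(i) Using a bounded learning rate (Theorem 3.1; Section 3.1):** The obstruction found in continuous time holds for the discrete algorithm. It covers every bounded sequence of learning rates, monotone or not, and every sequence of batch sizes.

**(ii) Using at most one growing sequence (Theorem 3.2; Section 3.2):** Unbounded learning rates are not enough. If either sequence never exceeds its initial value, the regret exponent is strictly above $1/2$ for all large $k$.

**(iii) Using a growing batch size and a growing learning rate (Theorem 3.3; Section 3.3):** We double the learning rate at most steps, occasionally multiply it by $\ln^2 n$, and keep $b_t$ proportional to $\eta_t^2$. This attains the optimal exponent $1/2$ without knowledge of the gaps. The intuition is as follows.

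1. While the policy moves away from poor arms, it favors whichever good arm is ahead. A small accidental lead is multiplied by about $1+x_t$ at each step.
2. Suppressing the poor arms can require $\sum_t x_t$ of order $\ln n$. Many small steps then amplify the lead by a power of $n$. One large step amplifies it only by about $\ln n$.
3. A large step needs a large batch, which is affordable only after the worst arms have been suppressed. Hence the two sequences should grow together.

**(iv) Using growth that reflects the gap (Theorem 3.4; Section 3.4):** Given a lower bound on the gap, the same family of schedules has regret nearly linear in the inverse gap. If the batch size may depend on the current policy, a bound $n^{o(1)}/\Delta_{\min}$ holds without this knowledge.

## 2 Mini-batch Policy Gradient for Stochastic Bandits

### 2.1 Regret Minimization

There are $k\ge2$ arms with mean rewards $\mu_1,\dots,\mu_k$. For the analysis, we label an optimal arm as arm 1 and write $\Delta_a=\mu_1-\mu_a$ and $\Delta_{\min}=\min_{a\ne1}\Delta_a$. The regret $\mathrm{Reg}_n$ is the expected sum of the gaps of the first $n$ arms pulled. Every pull in a batch counts toward it. Further notation is given in Appendix A.

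**Assumption 2.1.**

(A1) Rewards lie in $[-1,1]$. Each pull returns an independent draw from a distribution that depends only on the arm.

(A2) The initial policy is uniform.

(A3) The learning rates $\eta_t>0$ and batch sizes $b_t\in\mathbb N$ are fixed in advance and may depend on $k$ and $n$.

Assumption 2.1 holds throughout, except that Theorem 3.4(b) relaxes (A3).

### 2.2 Mini-batch Softmax Policy Gradient

> **Algorithm 1** Mini-batch softmax PG
>
> **Require:** $(\eta_t)$, $(b_t)$, and $\theta_0=0\in\mathbb R^k$
>
> **for** $t=0,1,\dots$ **do**
> 1. Set $\pi_{t,a}=e^{\theta_{t,a}}/\sum_{c}e^{\theta_{t,c}}$.
> 2. Pull $A_1,\dots,A_{b_t}\sim\pi_t$ independently and observe rewards $Y_1,\dots,Y_{b_t}$.
> 3. Set $\theta_{t+1,a}=\theta_{t,a}+\frac{\eta_t}{b_t}\sum_{i=1}^{b_t}Y_i(\mathbf 1\{A_i=a\}-\pi_{t,a})$ for every $a$.

The logits always sum to zero. Let $r_t=\sum_a\pi_{t,a}\Delta_a$ be the regret per pull at step $t$. Then

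$$
\theta_{t+1,a}=\theta_{t,a}+\eta_t\pi_{t,a}(r_t-\Delta_a)+e_{t,a},\tag{1}
$$

where the sampling error $e_t$ has conditional mean zero. For a tolerance $\varepsilon$, define

$$
x_t=\eta_t\pi_{t,1}r_t,\qquad \delta_t=1-\max_a\pi_{t,a},\qquad \omega_0=0,\quad \omega_{t+1}=(1+2x_t)\omega_t+2\varepsilon .
$$

Thus $\omega_t\le2\varepsilon t\prod_{s<t}(1+2x_s)$.

**Lemma 2.1.** *Let $0<\varepsilon\le1/200$ and $\beta>0$.*

*(a) If $b_t\ge\beta\eta_t(1+\eta_t\delta_t)$, then, given the past, $\|e_t\|_\infty>\varepsilon$ with probability at most $2ke^{-\beta\varepsilon^2/2}$.*

*(b) If $\|e_s\|_\infty\le\varepsilon$ for all $s\le t$ and $\omega_{t+1}\le1/100$, then*

$$
\max_a(\theta_{t+1,a}-\theta_{t+1,1})\le\omega_{t+1}\qquad\text{and}\qquad r_{t+1}\le k^2/\eta_t .
$$

Part (b) places no upper limit on the learning rate. To sketch its proof, put $y=\eta_t\pi_{t,a}\Delta_a$. While no arm is noticeably ahead of arm 1, a step multiplies $\pi_{t,a}/\pi_{t,1}$ by at most about $e^{-y}$, and $ye^{-y}$ is bounded however large $y$ is. Appendix A.1 has the details.

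## 3 Regret Analysis of Mini-batch Policy Gradient

### 3.1 Arbitrary Batch Size and Bounded Learning Rate

We begin with schedules for which, for some $\bar\eta\ge1$,

$$
\eta_t\le\bar\eta\quad\text{for all }t.\tag{2}
$$

**Theorem 3.1 (Regret lower bound under (2)).** *There are absolute constants $C$ and $k_0$ with the following property. If $k\ge k_0$ and $n\ge n_0(k)$, then for every schedule satisfying (2) there is an instance with*

$$
\Delta_{\min}\ge n^{-1/3-C/k}/\bar\eta\qquad\text{and}\qquad \mathrm{Reg}_n\ge n^{2/3-C/k}/\bar\eta .
$$

The proof is in Appendix A.2. For $\bar\eta=1$, even a schedule tuned to the gap bound $\Delta=n^{-1/3-C/k}$ has regret at least $\Delta^{-2+O(1/k)}$. With bounded learning rates, therefore, no gap exponent below 2 holds for all $k$.

### 3.2 Limited Growth of Batch Size or Learning Rate

We next allow learning rates of any size and suppose that, for some $\lambda\ge1$,

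$$
b_t\le\lambda b_0\ \text{ for all }t\qquad\text{or}\qquad \eta_t^2\le\lambda\eta_0^2\ \text{ for all }t.\tag{3}
$$

The choice $\lambda=1$ includes a constant batch size with arbitrary learning rates, and a decaying learning rate with arbitrary batch sizes.

**Theorem 3.2 (Regret lower bound under (3)).** *There are absolute constants $C$ and $k_0$ with the following property. If $k\ge k_0$ and $n\ge n_0(k)$, then for every schedule satisfying (3) there is an instance with*

$$
\mathrm{Reg}_n\ge\lambda^{-1/27}\,n^{14/27-C/k}.
$$

The proof is in Appendix A.2. Since $14/27>1/2$, regret $n^{1/2+o(1)}$ for large $k$ requires both sequences to grow by a power of $n$.

### 3.3 Growing Batch Size and Growing Learning Rate

Fix a parameter $H\ge\max\{k,16\}$ and put

$$
\ell=\ln H,\qquad \Psi_H=\sqrt{\ln k\cdot\ln H\cdot\ln\ln H},\qquad p=\Big\lceil\sqrt{\ell\ln\ell/\ln k}\Big\rceil,\qquad \beta=e^{C_0\Psi_H}\ln n,
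$$

where $C_0$ is a sufficiently large absolute constant. The schedule is

$$
\text{[Learning rate]}\quad \eta_0=1,\quad \eta_{t+1}=\gamma_t\eta_t,\quad \gamma_t=\begin{cases}\ell^2&\text{if $p$ divides $t+1$ and }\eta_t<H,\\ 2&\text{otherwise,}\end{cases}\tag{4}
$$

$$
\text{[Batch size]}\quad b_t=\big\lceil2\beta\,\eta_t\min\{\eta_t,\eta_M\}\big\rceil,\quad\text{where } M=\min\{t:\eta_t\ge H\}.\tag{5}
$$

Note that $M\le2\ell$ and $\eta_M\le\ell^2H\le H^2$. The central estimate bounds the amplification under (4).

**Lemma 3.1.** *There is an absolute constant $C_1$ such that the following holds under (4). If $T\le M$, $\|e_t\|_\infty\le\varepsilon\le1/200$ for all $t<T$, and $\omega_T\le1/100$, then*

$$
\prod_{t\le T}(1+2x_t)\le e^{C_1\Psi_H}.
$$

The proof distinguishes the runs of doubling steps from the jumps between them. Apart from $O(\ln k)$ exceptional runs, either a run causes negligible amplification, or the next jump removes every arm that has fallen behind. The logarithmic cost of the runs then telescopes in the number of remaining arms, giving $O(p\ln k)$. The jumps cost $O((\ell/p)\ln\ell)$, and our choice of $p$ balances the two terms.

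**Theorem 3.3 (Worst-case regret under (4) and (5)).** *Let $n\ge\max\{k,16\}$ and $H=n$. Algorithm 1 with (4) and (5) makes $O(\ln n)$ updates and satisfies, on every instance,*

$$
\mathrm{Reg}_n\le\sqrt n\,\exp\!\Big(C\sqrt{\ln k\cdot\ln n\cdot\ln\ln n}\Big),
$$

*where $C$ is an absolute constant. That is, $\mathrm{Reg}_n\le n^{1/2+o(1)}$ whenever $\ln k=o(\ln n/\ln\ln n)$.*

Both results are proved in Appendix A.3.

### 3.4 Gap-Dependent Growth of Batch Size and Learning Rate

The gradient estimate has small variance once the policy concentrates on one arm. From then on, a batch size proportional to $\eta_t$ suffices. Schedule (5) makes this switch at step $M$. Alternatively, the current policy can determine the switch:

$$
b_t=\lceil\beta\eta_t(1+\eta_t\delta_t)\rceil.\tag{6}
$$

**Theorem 3.4 (Gap-dependent regret).** *Let $n\ge\max\{k,16\}$. The following hold with an absolute constant $C$.*

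*(a) Let $0<\Delta\le1$ and $H=16k^2/\Delta$. On every instance with $\Delta_{\min}\ge\Delta$, Algorithm 1 with (4) and (5) satisfies*

$$
\mathrm{Reg}_n\le e^{C\Psi_H}\,\frac{\ln^2n}{\Delta}.
$$

*(b) Let $H=n$. On every instance, Algorithm 1 with (4) and (6) satisfies*

$$
\mathrm{Reg}_n\le e^{C\Psi_n}\min\{\sqrt n,\,1/\Delta_{\min}\}.
$$

The proof is in Appendix A.3. In (a), the factor $e^{C\Psi_H}$ is independent of $n$ and equals $\Delta^{-o(1)}$ as $\Delta\to0$ with $k$ fixed.

### 3.5 Comparisons with Existing Regret Bounds

Table 1 compares results for unregularized softmax PG, suppressing the dependence on $k$ and taking $\Delta_{\max}$ of order one.

**Table 1: Regret analyses of softmax PG.**

| Reference | Setting | Schedule | Result |
|---|---|---|---|
| Mei et al. (2024) | Discrete | Any constant $\eta$, $b=1$ | Almost sure convergence |
| Baudry et al. (2025) | Discrete, $k=2$ | $\eta=O(\Delta)$, $b=1$ | Logarithmic regret |
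| Lattimore (2026a) | Diffusion | Constant $\eta$ | Linear regret on an instance unless $\eta=O(\Delta^2)$ |
| Lattimore (2026b) | Discrete | $\eta\asymp\Delta^2/\ln n$, $b=1$ | $O(\Delta^{-2}\ln^2n)$ |
| Theorem 3.1 | Discrete | Any bounded $\eta_t$, any $b_t$ | $\Omega(n^{2/3-C/k})$ |
| Theorem 3.3 | Discrete | Both grow, gap unknown | $n^{1/2+o(1)}$ |
| Theorem 3.4(a) | Discrete | Both grow, gap bound known | $O(\Delta^{-1-o(1)}\ln^2n)$ |

Lattimore (2026a; 2026b) is the closest work, and we use two of its ideas. One is to show that no logit gets far ahead of the optimal one. The other is the form of the hard instance, with two nearly tied arms and many poor ones. The upper bound of Lattimore (2026b) has a better dependence on $k$ than ours, and it is stronger when all gaps are comparable.

Umeda & Iiduka (2025) analyzed smooth nonconvex SGD with geometric growth of both sequences, controlling the noise through $\sum_t\eta_t^2/b_t$. We also tie $b_t$ to $\eta_t^2$, although our learning rates lie far outside the range of the descent lemma on which their analysis relies. Geometric batches are standard in elimination algorithms (Auer & Ortner, 2010; Perchet et al., 2016). Geometric step sizes accelerate policy mirror descent (Xiao, 2022), whose search direction differs from the softmax gradient.

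## 4 Conclusion

Mini-batch softmax PG attains the optimal regret exponent for stochastic bandits when its batch size and learning rate grow together. For large $k$ and schedules fixed in advance, growth of both is necessary.

Our results concern rates. The constants are large, the schedule uses the horizon, and we have not tested it numerically. We do not know whether $e^{C\Psi_n}$ can be replaced by a factor polynomial in $k$ and $\ln n$, and we do not expect $14/27$ to be sharp. The lower bounds apply to Algorithm 1 as stated, without a baseline.

## A Appendix

We write $u_+=\max\{u,0\}$ and $N_t=\sum_{s<t}b_s$. For $N\ge1$, let $T(N)=\max\{t:N_t<N\}$, so that the first $N$ pulls use the policies $\pi_0,\dots,\pi_{T(N)}$.

We use the inequality of Freedman (1975). If a martingale starts at zero, has increments bounded in absolute value by $c$, and has total conditional variance at most $v$, then its absolute value ever reaches $u$ with probability at most

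$$
2\exp\!\Big(-\frac{u^2}{2v+2cu/3}\Big).
$$

We always apply it with one increment per pull.

### A.1 Proof of Lemma 2.1

(a) The variable $Y(\mathbf 1\{A=a\}-\pi_{t,a})$ lies in $[-1,1]$ and has second moment at most $\pi_{t,a}(1-\pi_{t,a})\le\delta_t$. Apply Freedman's inequality with $c=2\eta_t/b_t$, $v=\eta_t^2\delta_t/b_t$, and $u=\varepsilon$, and take a union bound over $a$.

(b) Define $w_{s,a}=\pi_{s,a}/\pi_{s,1}$ and $y_{s,a}=\eta_s\pi_{s,a}\Delta_a$, so that $x_s=\pi_{s,1}\sum_ay_{s,a}$. By (1),

$$
\ln\frac{w_{s+1,a}}{w_{s,a}}=-y_{s,a}+x_s(w_{s,a}-1)+e_{s,a}-e_{s,1}.\tag{7}
$$

If $\ln w_{s,a}\le\omega_s\le1$, then $(w_{s,a}-1)_+\le2\omega_s$, and hence

$$
\ln\frac{w_{s+1,a}}{w_{s,a}}\le-y_{s,a}-x_s(1-w_{s,a})_++\omega_{s+1}-\omega_s.\tag{8}
$$

By induction, (8) holds for $s\le t$ and $\ln w_{s,a}\le\omega_s$ for $s\le t+1$. In particular, $\pi_{t,1}\ge e^{-0.01}/k$. Therefore

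$$
\pi_{t+1,a}\Delta_a\le w_{t+1,a}\Delta_a\le e^{0.01}\frac{y_{t,a}e^{-y_{t,a}}}{\eta_t\pi_{t,1}}\le\frac k{\eta_t}.\tag{9}
$$

Summing over $a$ finishes the proof. $\square$

### A.2 Proofs of Theorems 3.1 and 3.2

Fix $k\ge400$, let $n$ be sufficiently large in terms of $k$, and put $\Lambda=n^{1/k}$. Any fixed power of $\ln n$, multiplied by any constant depending on $k$, is eventually smaller than $\Lambda$. We write $X\gtrsim Y$ if $X\ge\Lambda^{-C}Y$ for an absolute constant $C$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $n$, uniformly over schedules. Such failures contribute negligibly to the expectation of a variable bounded by a power of $n$.

**Proposition A.1.** *Let $1\le N\le n$, $T=T(N)$, $g_0,\sigma_0\in(0,1]$, and $\Delta_0\in(0,g_0]$. Suppose that $g_0\eta_t\le1$ for $t<T$, and that*

$$
\sum_{t<T}\nu_t\le1,\qquad\text{where }\ \nu_t=(\sigma_0^2\eta_t^2/b_t-g_0\eta_t)_+ .
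$$

*Then some instance has $\Delta_{\min}\gtrsim\Delta_0$ and $\mathrm{Reg}_N\gtrsim\min\{N\Delta_0,\ \sigma_0^2g_0/\Delta_0^2\}$.*

*Proof.* **Step 1: choice of instance.** Put $g=g_0/\Lambda$, $B=\sigma_0^2g_0/\Delta_0^2$, and $U_t=1+g\sum_{s<t}\eta_s$.

First let arm 1 pay $0$ and all other arms pay $-g$. Then $\|\theta_t\|_\infty\le U_t-1$, so $U_t\le2$ implies $\pi_{t,1}\le e^2/k$ and $r_t\ge g/2$. If this instance has regret at least $\min\{B,gN/2\}$, we are done. Otherwise $t_0=\min\{t:U_t>2\}$ satisfies $t_0\le T$ and $N_{t_0}\le2B/g$. The Cauchy–Schwarz inequality gives

$$
\sum_{t<t_0}\frac{\eta_t^2}{b_tU_t^2}\ge\frac1{4g^2N_{t_0}}\ge\frac1{8gB}.
$$

Set $\xi=\Lambda^{-8}\Delta_0/g_0$ and $\Delta=\Lambda^{-13}g\xi$. Let $t_1$ be the first $t$ with $U_t\ge\Lambda^{-7}/\xi$, capped at $T$. Then $t_1\ge t_0$ and $U_{t_1}\le2\Lambda^{-7}/\xi$. Define $\sigma>0$ by

$$
\sigma^2\sum_{t<t_1}\frac{\eta_t^2}{b_tU_t^2}=\xi^2.\tag{10}
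$$

The preceding bound gives $\sigma^2\le8gB\xi^2\le\sigma_0^2/\Lambda^2$. Since $g\eta_t\le1/\Lambda$ and $\sum_{t<T} g\eta_t/U_t^2\le2$, the sum in (10) is at most $g^{-2}$, so $\sigma\ge g\xi\ge\Delta$. For $t<T$ we have

$$
g\eta_t\le\frac1\Lambda,\qquad \frac{\sigma^2\eta_t^2}{b_t}\le\min\Big\{\frac{g\eta_t+\nu_t}{\Lambda},\ \frac2{\Lambda^2}\Big\}.\tag{11}
$$

From now on, arm 1 pays $0$, arm 2 pays $-\Delta\pm\sigma$ with equal probabilities, and the other arms pay $-g$. Each pull changes a logit by at most $3/\Lambda$. Define

$$
z_t=\theta_{t,2}-\theta_{t,1},\quad S_t=\theta_{t,1}+\theta_{t,2},\quad q_t=\sum_{a\ge3}\pi_{t,a},\quad \iota_t=g\eta_tq_t(1-q_t),\quad I_t=\sum_{s<t}\iota_s .
$$

By (1), the logits of arms $a\ge3$ have nonpositive drift. The drift of $S_t$ is $\iota_t-\eta_t\Delta q_t\pi_{t,2}$, which differs from $\iota_t$ by at most $(\Delta/g)\iota_t$. Moreover,

$$
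z_{t+1}=z_t+\tanh(z_t/2)\,\iota_t-d_t+\zeta_t,\qquad d_t=\eta_t\Delta\pi_{t,2}(2\pi_{t,1}+q_t),\tag{12}
$$

where $\zeta_t=e_{t,2}-e_{t,1}$.

**Step 2: the poor arms.** Call a time $t$ *good* if $|S_t-I_t|\le1$ and $\theta_{t,a}\le1$ for all $a\ge3$. Let $\kappa$ be the first time that is not good, capped at $T$. At a good time, $e^{\theta_{t,1}}+e^{\theta_{t,2}}\ge2e^{S_t/2}\ge e^{I_t/2}$. Hence

$$
q_t\le ek\,e^{-I_t/2},\qquad 1-q_t\ge\frac1{4k},\qquad e^{I_{t+1}/2}\le e^{I_t/2}(1+\iota_t)\le e^{I_t/2}+ekg\eta_t .
$$

It follows that

$$
e^{I_t/2}\le3kU_t\le n\qquad(t\le\kappa).\tag{13}
$$

For $a\ge3$ and $t<\kappa$, (11) bounds the conditional variance of $e_{t,a}$ by

$$
\frac{\eta_t^2}{b_t}q_t(g^2+4\sigma^2)\le\frac{20k\iota_t+4\nu_t}{\Lambda}.
$$

The total is $O(k\ln n/\Lambda)$. By Freedman's inequality, w.o.p. the martingale part of each of these logits stays within $1/(2k)$ of zero through time $\kappa$. Since $S_t=-\sum_{a\ge3}\theta_{t,a}$ and $(\Delta/g)I_\kappa\le1/2$, time $\kappa$ is then good. Thus w.o.p. all times $t\le T$ are good.

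For $t<\kappa$, the arithmetic–geometric mean inequality and (13) give

$$
\sum_{a\ge3}e^{\theta_{t,a}}\ge(k-2)e^{-S_t/(k-2)}\ge\Lambda^{-4}.\tag{14}
$$

Since $\theta_{t,1}=(S_t-z_t)/2$, we obtain

$$
0\le d_t\le\frac\Delta g\Big(1+\frac{2\pi_{t,1}}{q_t}\Big)\iota_t\le\frac\Delta g\Big(1+4\Lambda^4e^{(I_t-z_t)/2}\Big)\iota_t.\tag{15}
$$

We also need an upper bound on $z_t$. If $\bar Y_t$ is the mean reward in batch $t$, then $\theta_{t+1,1}=\theta_{t,1}-\pi_{t,1}\eta_t\bar Y_t$. Only the random signs of arm 2 can make $\bar Y_t$ positive. By (11), w.o.p. $\eta_t\bar Y_t\le1$ for all $t<T$. Also, $\pi_{t,1}\le\min\{1,e^{\theta_{t,1}}\}$. Thus $\theta_{t,1}$ loses at most 1 in any step, and at most $1/n$ in a step starting below $-\ln n$. Consequently, w.o.p.,

$$
\theta_{t,1}\ge-\ln n-2\qquad\text{and}\qquad z_t=S_t-2\theta_{t,1}\le5\ln n\qquad(t\le T).\tag{16}
$$

**Step 3: noise gives arm 2 a lead.** Put $\alpha=1/\ln n$ and $h_t=\tanh(z_t/2)/z_t$, with $h_t=1/2$ when $z_t=0$. Equation (12) gives $z_t=P_t(W_t-D_t)$, where

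$$
P_t=\prod_{s<t}(1+h_s\iota_s),\qquad W_t=\sum_{s<t}\frac{\zeta_s}{P_{s+1}},\qquad D_t=\sum_{s<t}\frac{d_s}{P_{s+1}}.
$$

Since $P_{s+1}$ is known before batch $s$, the process $W$ is a martingale. Let $\tau$ be the minimum of $t_1$, $\kappa$, and the first $t$ with $|W_t|>\Lambda^6\xi$.

Suppose that $t\le\tau$ and $|z_s|\le\alpha$ for all $s<t$. Then $(1-\alpha)/2\le h_s\le1/2$. Using $\iota_s\le\alpha$ and $\alpha I_t\le2$, we get

$$
e^{-2}e^{I_t/2}\le P_t\le e^{I_t/2}.\tag{17}
$$

Moreover, $\sum_ae^{\theta_{s,a}}\le4ke^{I_s/2}$ for $s<t$. By (14), $e^{I_{s+1}/2}\ge e^{I_s/2}+g\eta_s/(32k^2\Lambda^4)$. Together with (13), (15), and (17), this yields

$$
\Lambda^{-5}U_t\le P_t\le3kU_t,\qquad 0\le D_t\le\Lambda^5\Delta/g=\Lambda^{-8}\xi.\tag{18}
$$

If also $|W_t|\le\Lambda^6\xi$, then $|z_t|\le12k/\Lambda\le\alpha$. By induction, (17) and (18) hold for all $t\le\tau$.

We now bound the fluctuations of $W$ before $\tau$. A pull of arm 2 changes $z$ by at most $4\sigma\eta_t/b_t$. A pull of a poor arm changes it by at most $g\eta_t(1-q_t)|z_t|/b_t$. Therefore the conditional variance of $\zeta_t$ is at most $16\sigma^2\eta_t^2/b_t+z_t^2\iota_t/\Lambda$.

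By (10), (18), and $|z_t|/P_t\le2\Lambda^6\xi$, the stopped martingale $W$ has increments of at most $12\Lambda^5\xi$ per pull, and its total conditional variance is $O(\Lambda^{11}\xi^2\ln n)$. Freedman's inequality shows that, w.o.p.,

$$
\tau=t_1,\qquad |W_\tau|\le\Lambda^6\xi,\qquad |z_t|\le\alpha\ \text{ for all }t\le t_1.\tag{19}
$$

For $t<\tau$ we have $\pi_{t,2}\ge1/(12k)$ and $1-\pi_{t,2}+\pi_{t,1}\ge1/2$. The random signs of arm 2 therefore contribute at least $\sigma^2\eta_t^2/(48kb_t)$ to the conditional variance of $\zeta_t$. Since $P_{t+1}\le6kU_t$, (10) and (19) give $\mathbb EW_\tau^2\ge\xi^2/(4000k^3)$. Using $\mathbb EW_\tau=0$ and the bound on $|W_\tau|$ in (19), we conclude that

$$
\mathbb E(W_\tau)_+=\tfrac12\mathbb E|W_\tau|\ge\Lambda^{-7}\xi.\tag{20}
$$

**Step 4: the lead persists.** Define a barrier by

$$
\psi_0=\Lambda^{-8}\xi=\Lambda^5\Delta/g,\qquad \psi_{t+1}=\psi_t+(1-\alpha)\tanh(\psi_t/2)\,\iota_t .
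$$

Then $\psi_0\le\psi_t\le\psi_0e^{I_t/2}$. Convexity of $\sinh$ on $[0,\infty)$ gives $\sinh(\psi_{t+1}/2)\ge\sinh(\psi_t/2)(1+(1-\alpha)\iota_t/2)$. As in (17), it follows that $\sinh(\psi_t/2)\ge\psi_0e^{I_t/2}/(2e^2)$ for $t\le\kappa$.

If $t<\kappa$ and $z_t>\psi_t$, then

$$
\tanh(z_t/2)\ge\frac{\psi_0}4\qquad\text{and}\qquad\tanh(z_t/2)\ge\sinh(z_t/2)e^{-z_t/2}\ge\frac{\psi_0}{2e^2}e^{(I_t-z_t)/2}.
$$

Thus (15) gives $d_t\le\alpha\tanh(z_t/2)\iota_t$. By (12), $z_t-\psi_t$ has nonnegative drift whenever it is positive. Hence $\Phi_t=(z_t-\psi_t)_+$, stopped at $\kappa$, is a submartingale.

Suppose that $t_1<T$. Then $U_{t_1}\ge\Lambda^{-7}/\xi$, and (17)–(19) imply that w.o.p.

$$
\Phi_{t_1}\ge\Lambda^{-12}\xi^{-1}\big(W_\tau-9\Lambda^{-8}\xi\big)_+ .
$$

By (20) and the submartingale property, $\mathbb E\Phi_t\ge\Lambda^{-19}/2$ for $t_1\le t\le T$. With (16), this gives $\mathbb P(z_t>0)\ge\Lambda^{-20}$ for these $t$.

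Together with (19), which also covers the case $t_1=T$, we have $\mathbb P(z_t\ge-1)\ge\Lambda^{-20}$ for every $t\le T$. When $z_t\ge-1$, we have $\pi_{t,1}\le3/4$ and $r_t\ge\Delta/4$. Therefore $\mathrm{Reg}_N\gtrsim N\Delta$. Finally, $\Delta_{\min}=\Delta=\Lambda^{-22}\Delta_0$. $\square$

*Proof of Theorem 3.1.* Apply Proposition A.1 with $N=n$, $g_0=\sigma_0=1/\bar\eta$, and $\Delta_0=n^{-1/3}/\bar\eta$. All the $\nu_t$ vanish, and both terms in the minimum equal $n^{2/3}/\bar\eta$. $\square$

Let $R$ be the supremum of $\mathrm{Reg}_n$ over instances for a given schedule. For $n\ge k$, every algorithm has regret at least $\sqrt{kn}/20$ on some Bernoulli instance (Auer et al., 2002, proof of Theorem 5.1). Hence $R\ge\sqrt n$. The next proposition shows that a schedule with small regret cannot inject much noise early.

**Proposition A.2.** *Put $K=\Lambda R/\sqrt n$ and suppose that $K\le n^{1/4}$. Let $N=\lfloor n/K^2\rfloor$ and $T=T(N)$. Then $\sum_{t<T}\eta_t^2/b_t\le\Lambda K^4$.*

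*Proof.* Let $\mathbb P$ denote the law under which all rewards are Bernoulli$(1/2)$. Let $\mathcal E_a$ be the event that arm $a$ receives at most $5N$ of the first $n$ pulls.

**Step 1: each $\mathcal E_a$ is unlikely.** Let $\mathbb P_a$ be the law when the mean of arm $a$ is raised by $\Delta=1/(8\sqrt N)$. The event $\mathcal E_a$ depends on at most the first $5N$ rewards of that arm. Cauchy–Schwarz applied to the likelihood ratio gives

$$
\mathbb P(\mathcal E_a)^2\le(1-4\Delta^2)^{-5N}\,\mathbb P_a(\mathcal E_a)\le2\,\mathbb P_a(\mathcal E_a).
$$

Also, $R\ge\Delta(n-5N)\mathbb P_a(\mathcal E_a)\ge(\Lambda R/16)\mathbb P_a(\mathcal E_a)$. Hence

$$
\mathbb P\Big(\bigcup_a\mathcal E_a\Big)\le6k\Lambda^{-1/2}.\tag{21}
$$

Assume that the proposition fails. We show that this probability is then at least a negative power of $\ln n$, contradicting (21).

**Step 2: two properties of the update.** Put $L=3k\ln n$. Suppose that arm $a$ trails the largest logit by at least $L$. The arms can then be split into an upper group and a lower group containing $a$, separated by at least $3\ln n$.

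Until a lower arm is pulled, no lower logit increases, because rewards are nonnegative. The sum of the upper logits therefore does not decrease, and each lower arm has probability at most $n^{-3}$. So with probability at least $1-k/n^2$, arm $a$ is not pulled again within the horizon.

Next, fix $t<T(n)$, an arm $a'$ with the largest logit, and an arm $a\ne a'$. The increment of $\theta_{t,a'}-\theta_{t,a}$ is $\zeta_t=(\eta_t/b_t)\sum_iV_i$. Given the past, the $V_i$ are independent and centered, with

$$
|V_i|\le2,\qquad V_i\le2\delta_t,\qquad \frac{\delta_t}{2k}\le\mathbb EV_i^2\le2\delta_t .
$$

With $v=b_t\mathbb EV_i^2$, we have $\mathbb E(\sum_iV_i)^4\le3v^2+4v$. Hölder's inequality gives $\mathbb E|\sum_iV_i|\ge v/\sqrt{3v+4}$. Put $s_t=\eta_t\min\{\delta_t,\sqrt{\delta_t/b_t}\}$. Then, conditionally on the past and for some $c_k>0$,

$$
\mathbb E(\zeta_t)_+\ge c_ks_t,\qquad \zeta_t\le2s_t\sqrt n\ \text{ always},\qquad \zeta_t\le s_t\ln^2n\ \text{ w.o.p.}\tag{22}
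$$

The last bound follows from $V_i\le2\delta_t$ if $b_t\delta_t\le1$, and from Freedman's inequality otherwise. It follows from (22) that $\zeta_t\ge c_ks_t/2$ with probability at least $c_k/(4\ln^2n)$.

Call step $t$ *large* if $s_t\ge2L/c_k$. This is determined before the batch is drawn. At a large step, $\zeta_t\ge L$ with the probability just computed. So arm $a$ is never pulled after that step with conditional probability at least $\ln^{-3}n$. At any other step, $\zeta_t\le n$ always and $\zeta_t\le\ln^4n$ w.o.p.

**Step 3: some arm falls behind.** Let $F_t=\max_a\theta_{t,a}-\min_a\theta_{t,a}$ and $F^*=1+2\ln K$. Let $\tau$ be the first $t$ such that $F_t\ge F^*$ or step $t$ is large, capped at $T$. Define $\zeta_t$ using distinct arms with the largest and smallest logits, and set

$$
\tilde F_0=0,\qquad \tilde F_{t+1}=(\tilde F_t+\zeta_t)_+ .
$$

Then $\tilde F_t\le F_t$ and $\tilde F_{t+1}^2\ge\tilde F_t^2+2\tilde F_t\zeta_t+(\zeta_t)_+^2$. For $t<\tau$, we have $\delta_t\ge1/(ekK^2)$ and $s_t^2\ge\delta_t^2\eta_t^2/b_t$. Therefore

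$$
(F^*+\ln^4n)^2+1\ge\mathbb E\tilde F_\tau^2\ge\mathbb P(\tau=T)\,\frac{c_k^2}{e^2k^2K^4}\sum_{t<T}\frac{\eta_t^2}{b_t}.
$$

The sum exceeds $\Lambda K^4$ by assumption, so $\mathbb P(\tau<T)\ge1/2$.

**Step 4: that arm stays behind.** Condition on the history up to time $\tau<T$, and let $a$ be the lowest arm selected at that time. If step $\tau$ is large, then $\mathcal E_a$ has conditional probability at least $\ln^{-3}n$, because $N_{\tau+1}<N$.

Otherwise $F_\tau\ge F^*$. For $t\ge\tau$, define $\zeta_t$ using this fixed arm $a$ and a current highest arm, and put $X_t=\sum_{\tau\le i<t}\zeta_i$. Stop at the first time $\tau'$ at which $X_t\le-1$, $X_t\ge L$, step $t$ is large, or $t=T(n)$. Up to that time,

$$
\max_c\theta_{t,c}-\theta_{t,a}\ge F^*+X_t,
$$

so $a$ is not a highest arm before $\tau'$. Since $\mathbb EX_{\tau'}=0$,

$$
\mathbb P(X_{\tau'}\le-1)\le\mathbb E(X_{\tau'})_+\le(L+\ln^4n)\,\mathbb P(X_{\tau'}>-1)+o(1).
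$$

Thus $\mathbb P(X_{\tau'}>-1)\ge\ln^{-5}n$. On this event, $\pi_{t,a}\le K^{-2}$ for $\tau\le t\le\tau'$. By Step 2, arm $a$ is then not pulled after step $\tau'$ within the horizon, with conditional probability at least $\ln^{-3}n$.

The number of pulls of $a$ made while its probability is at most $K^{-2}$ is dominated by a Binomial$(n,K^{-2})$ variable. It is therefore at most $4N$ w.o.p. Fewer than $N$ pulls precede step $\tau$. Altogether, $\mathbb P(\bigcup_a\mathcal E_a)\ge\ln^{-9}n$, contradicting (21). $\square$

*Proof of Theorem 3.2.* Let $K=\Lambda R/\sqrt n$. If $K>n^{1/4}$, the claim is immediate. Otherwise take $N$ and $T$ from Proposition A.2, and let $\bar\eta=\max\{1,\eta_0,\dots,\eta_{T-1}\}$. Apply Proposition A.1 with

$$
g_0=1/\bar\eta,\qquad \sigma_0^2=1/(\Lambda K^4),\qquad \Delta_0=\min\{g_0,(\sigma_0^2g_0/N)^{1/3}\}.
$$

Since $N\ge n/(2K^2)$, we obtain

$$
K\sqrt n\ge R\gtrsim\min\Big\{\frac n{K^2\bar\eta},\ \Big(\frac{n^2}{K^8\bar\eta}\Big)^{1/3}\Big\}.
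$$

In either case, $\bar\eta^2\gtrsim n/K^{22}$.

On the instance where one arm pays 1 and the others pay 0, the first batch has regret at least $\min\{b_0,n\}/2$. Since $R\le n^{3/4}$, this gives $b_0\le2R\le2K\sqrt n$. Proposition A.2 gives $\eta_t^2\le\Lambda K^4b_t$ for $t<T$. Under either alternative in (3), it follows that

$$
\bar\eta^2\le\lambda\Lambda K^4b_0\le2\lambda\Lambda K^5\sqrt n .
$$

Hence $K^{27}\gtrsim\sqrt n/\lambda$, and $R=K\sqrt n/\Lambda\gtrsim\lambda^{-1/27}n^{14/27}$. $\square$

### A.3 Proofs of Lemma 3.1 and Theorems 3.3 and 3.4

In this subsection $k\ge2$ is arbitrary and all implicit constants are absolute. We use $w_{t,a}$ and $y_{t,a}$ from Appendix A.1. Since $H\ge\max\{k,16\}$, each of $1$, $\ln k$, and $\ln\ell$ is $O(\Psi_H)$.

*Proof of Lemma 3.1.* **Step 1: one-step bounds.** Inequality (8) holds for every step before $T$, and its error terms sum to at most $0.01$. Since $1/\pi_{t,1}=\sum_aw_{t,a}$,

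$$
\pi_{t,1}\ge e^{-(\omega_t-\omega_s)}\pi_{s,1}\qquad(s\le t\le T).\tag{23}
$$

Put $\rho_t=\pi_{t+1,1}/\pi_{t,1}$. The product of these ratios is at most $k$, so (23) gives

$$
\sum_{t<T}(\ln\rho_t)_+\le\ln k+0.01.\tag{24}
$$

By definition, $y_{t+1,a}=\gamma_t\rho_t\,y_{t,a}w_{t+1,a}/w_{t,a}$. For $t<T$, (7) and (8) therefore give

$$
e^{-0.01}\gamma_t\rho_t\,y_{t,a}e^{-y_{t,a}-x_t}\ \le\ y_{t+1,a}\ \le\ e^{0.01}\gamma_t\rho_t\,y_{t,a}e^{-y_{t,a}-x_t(1-w_{t,a})_+}.\tag{25}
$$

At most $2/\pi_{t,1}$ arms have $w_{t,a}\ge1/2$. Separating these from the other arms gives

$$
\pi_{t,1}\sum_ay_{t,a}e^{-y_{t,a}-x_t(1-w_{t,a})_+}\le\frac2e+x_te^{-x_t/2}\le\frac4e .
$$

Consequently,

$$
y_{t+1,a}\le\tfrac12\gamma_t\rho_t,\qquad x_{t+1}\le\tfrac32\gamma_t\rho_t^2 .\tag{26}
$$

**Step 2: jumps and irregular runs.** Define the *cost* of step $t\le T$ as $\ln(1+2x_t)$. Call the multiples of $p$ *jumps*, and call $\{jp+1,\dots,(j+1)p-1\}$ the $j$th *run*. This run is *regular* if $(j+1)p\le T$ and $\rho_t\le2$ for $jp\le t<(j+1)p$.

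We have $x_0\le1$. By (26), any other jump costs at most $\ln(4\ell^2)+2(\ln\rho_{t-1})_+$, and a step in a run costs at most $\ln7+2(\ln\rho_{t-1})_+$. By (24), only $O(\ln k)$ of the runs meeting $[0,T]$ are irregular. The jumps and irregular runs thus have total cost

$$
O\big((1+\ell/p)\ln\ell+p\ln k\big).\tag{27}
$$

In a regular run, (26) gives $y_{t,a}\le2$ and $x_t\le12$. We divide these runs according to the value of $x_J$ at the following jump $J$.

**Step 3: regular runs with $x_J<8\ell$.** For each $t$ in a regular run, (23) and (25) imply

$$
x_{t+1}\ge e^{-15}\gamma_tx_t.\tag{28}
$$

If in addition $x_t\le0.1$, then

$$
y_{t+1,a}\ge2e^{-0.12}y_{t,a}e^{-y_{t,a}}\ge\min\{y_{t,a},0.1\},
$$

where the second inequality uses $y_{t,a}\le2$.

Fix $s$ in the run. If $x_t\le0.1$ for all $s\le t<J-1$, then $y_{J-1,a}\ge\min\{y_{s,a},0.1\}\ge y_{s,a}/20$. With (23), this gives $x_{J-1}\ge x_s/21$.

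Otherwise let $i$ be the last index in $[s,J-1)$ with $x_i>0.1$. Apply (28) at $i$ and the preceding argument from $i+1$. This gives $x_{J-1}\ge e^{-15}/105\ge e^{-15}x_s/1260$.

In both cases, (28) at $J-1$ yields $x_J\ge e^{-38}\ell^2x_s$. If $x_J<8\ell$, every step of the run therefore has $x_s=O(1/\ell)$. There are at most $2\ell$ such steps in all, so their total cost is $O(1)$.

**Step 4: regular runs with $x_J\ge8\ell$.** Let $J_1<J_2<\cdots$ be the jumps following these runs. Put $\mathcal S_0=\{1,\dots,k\}$ and

$$
\mathcal S_i=\{a:w_{J_i,a}\ge1/2\},\qquad m_i=|\mathcal S_i|\ge1 .
$$

If $a\notin\mathcal S_i$ and $J_i<t\le T$, then (8) gives $w_{t,a}\le e^{-x_{J_i}/2}\le H^{-4}$. Hence the sets $\mathcal S_i$ are decreasing. Since $\eta_t\le H^2$ and $\Delta_a\le2$, these arms also have $y_{t,a}\le2H^{-2}$.

Consider a step $t$ in the run just before $J_i$. By (23), $\pi_{t,1}\le e^{0.01}\pi_{J_i,1}\le3/m_i$. Split the arms into $\mathcal S_i$, $\mathcal S_{i-1}\setminus\mathcal S_i$, and the rest. Using $k\le H$, we obtain

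$$
x_t\le\frac3{m_i}\sum_{a\in\mathcal S_i}y_{t,a}+\frac{6(m_{i-1}-m_i)}{m_i}+\frac2H .
$$

For $a\in\mathcal S_i$, summing (8) gives $\sum_{t<J_i}y_{t,a}\le\ln2+0.01\le1$. The first term therefore sums to at most 3 over the run. Since $\ln(1+12u)\le12\ln(1+u)$ for $u\ge0$, the cost of the run is at most

$$
6+12p\ln\frac{m_{i-1}}{m_i}+\frac{4p}H .
$$

There are at most $2\ell/p$ such runs, and the logarithms telescope. Their total cost is $O(1+\ell/p+p\ln k)$.

All the costs are thus bounded by (27), which is $O(\Psi_H)$ by the choice of $p$. $\square$

*Proofs of Theorems 3.3 and 3.4.* Put $\varepsilon=e^{-C_1\Psi_H}/(200(M+1))$. Choose the absolute constant $C_0$ so that $\beta\ge2\varepsilon^{-2}\ln(2kn^2)$.

Let $\mathcal G$ be the event that $\|e_t\|_\infty\le\varepsilon$ at every step that begins within the horizon and satisfies

$$
b_t\ge\beta\eta_t(1+\eta_t\delta_t).\tag{29}
$$

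By Lemma 2.1(a), $\mathbb P(\mathcal G)\ge1-1/n$. Write $\tilde b_t=\min\{b_t,(n-N_t)_+\}$, so that $\mathrm{Reg}_n=\mathbb E\sum_t\tilde b_tr_t$. The complement of $\mathcal G$ contributes at most 2. We work on $\mathcal G$ and consider only steps that begin within the horizon.

Both (5) and (6) satisfy (29) for $t\le M$. If $t\le M$ and $\omega_t\le1/100$, then Lemma 3.1 gives

$$
\omega_{t+1}\le2\varepsilon(M+1)e^{C_1\Psi_H}=\frac1{100}.
$$

Induction and Lemma 2.1(b) yield

$$
r_{t+1}\le k^2/\eta_t\qquad(t\le M).\tag{30}
$$

Together with $r_0\le2$, this gives $r_t\le k^2\ell^2/\eta_t$ for $t\le M+1$. Since $b_t\ge\eta_t\ge2^t$, at most $1+\log_2n$ steps begin within the horizon.

**[Theorem 3.3]** Here $H=n$, so $b_M\ge n$ and only steps $t\le M$ occur. We have $\tilde b_t\le\sqrt{nb_t}\le\eta_t\sqrt{3\beta n}$. Therefore

$$
\mathrm{Reg}_n\le2+(1+\log_2n)\,k^2\ell^2\sqrt{3\beta n}\le e^{C\Psi_n}\sqrt n .
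$$

**[Theorem 3.4(a)]** We extend (30) beyond $M$ by induction. Suppose that $t>M$ and $r_t\le k^2/\eta_{t-1}=2k^2/\eta_t$. Then

$$
\delta_t\le1-\pi_{t,1}\le\frac{r_t}\Delta\le\frac H{8\eta_t}\le\frac1{16}.
$$

Thus $1+\eta_t\delta_t\le2\eta_M$, and (5) satisfies (29). Moreover, $w_{t,a}\le1$ for every $a$, so (7) gives $w_{t+1,a}\le e^{0.01}w_{t,a}e^{-y_{t,a}}$. The calculation in (9) now gives $r_{t+1}\le k^2/\eta_t$, which completes the induction.

Every step consequently satisfies

$$
b_tr_t\le3\beta\eta_t\eta_M\cdot\frac{k^2\ell^2}{\eta_t}\le3\beta k^2\ell^4H .
$$

Summing over at most $1+\log_2n$ steps, and substituting $H=16k^2/\Delta$ and $\beta=e^{C_0\Psi_H}\ln n$, proves (a).

**[Theorem 3.4(b)]** Under (6), we still have $b_M\ge n$ and $b_t\le3\beta\eta_t^2$. The proof of Theorem 3.3 therefore gives the bound $e^{C\Psi_n}\sqrt n$. If $\Delta_{\min}>0$, then $\delta_t\le r_t/\Delta_{\min}$, and

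$$
b_tr_t\le2\beta\eta_tr_t(1+\eta_t\delta_t)\le2\beta k^2\ell^2\Big(1+\frac{k^2\ell^2}{\Delta_{\min}}\Big).
$$

Summing over the steps and using $\Delta_{\min}\le2$ gives the bound $e^{C\Psi_n}/\Delta_{\min}$. $\square$
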